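# A Square-Root Law for Robust Multi-Dimensional Unlimited Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how much noise robustness can be built into a multi-dimensional folding operator. The task, posed by Florescu and Bhandari, is to recover the folding residual of a bandlimited input exactly, up to a constant, when Gaussian noise is added after folding. For amplitude $A$, threshold $\lambda$ and dimension $D$, their guarantee needs oversampling of order at least $(A/\lambda)^D$.

Their operator, like the ideal modulo, preserves the order of its inputs. We determine the best performance of all folding operators with this property. Assume that $A/\lambda$ and the observation window $W$ are large, all directions are equally oversampled, the noise level is $\sigma\ge\lambda$, and the target error probability is $p_0\le\min\{1/2,|W|\lambda/A\}$. Then the necessary and sufficient oversampling is

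$$
\frac{\sigma^2}{\lambda^2}\Big(\frac A\lambda\Big)^{D/2}\log\frac{|W|}{p_0},
$$

up to constants depending on $D$. The lower bound assumes neither locality nor a band structure.

For operators that are also causal and rate independent along one axis, as modulo-hysteresis is, we find the order of the optimal error exponent at high sampling rates. The effective width of the bands can be raised from $\lambda/A$ to $\sqrt{\lambda/A}$, and no further. Finally, relaxing order preservation by a margin $(\lambda/A)^\gamma$, for fixed $0<\gamma\le1$, changes the power $D/2$ above to $\gamma D/2$.

## 1. Introduction

A bandlimited signal is determined by its samples only if the analog-to-digital converter (ADC) can record them. A physical ADC saturates outside a range $[-\lambda,\lambda]$, and it adds noise. Both defects can be compensated by sampling more densely. We study how dense the sampling must be when the input far exceeds $\lambda$ and the noise is not small compared with $\lambda$.

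### 1.1 Unlimited sampling in one and several dimensions

In the Unlimited Sensing Framework of Bhandari, Krahmer and Raskar [1], a piecewise constant *residual* is subtracted from the input before sampling, so that the result fits the ADC. Reconstruction amounts to finding this residual.

Without noise, any rate above Nyquist suffices for finite-energy inputs [4]. Stability was analyzed by Romero and Shafkulovska [5], and guarantees for bounded noise appear in [1, 6]. Hysteresis was introduced in [3] and extended to general folding transitions by Beckmann and Jeschke [7]. Kvich and Eldar [8] fold vector-valued signals modulo a lattice.

The closest work is that of Florescu and Bhandari [2]. They cut a $D$-dimensional domain into bands of width $B$ along the first axis, and fold each band as a whole by steps of height $h$. Averaging across a band then suppresses the noise without blurring the folds. For first-order differences, their result is the following.

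**Theorem 1 (Recovery from bands; [2, Theorem 2 and Proposition 6]).** *Let the input have amplitude at most $A$ and bandwidths $\Omega_d$, and let the sampling periods be $T_d$. Assume that*

$$
AB\sqrt D\,\|\boldsymbol\Omega\|_2<\min\{h/2,\,2\lambda-3h\},\qquad e\,\Omega_dT_dA<h/2\quad(1\le d\le D),
$$

*and that $B/T_d>2$ is an integer for $d\ge2$. Then noiseless samples determine the residual up to a constant. Under Gaussian noise of variance $\sigma^2$, each test for a fold errs with probability at most*

$$
\exp\Big(-\frac{(h/2-e\,\Omega_1T_1A)^2}{4\sigma^2}\prod_{d=2}^D\frac B{T_d}\Big).
$$

**Motivation for an operator-independent bound.** Theorem 1 gains its robustness from the design of the operator. However, its bands shrink in proportion to $\lambda/A$, and the sampling periods must shrink with them. To decide whether another design can avoid this cost, one needs a bound for a whole class of operators. The works above analyze specified encoders, and we know of no earlier bound of this kind.

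We use one property of comparator-driven folding: raising the input never lowers the residual. This property alone fixes the optimal scale.

**Contributions.** For large $A/\lambda$, we obtain the following results.

- **C1)** We bound from below the error probability of every order-preserving folding operator on a large window. The bound holds on average over one fixed distribution of inputs (Theorem 2).
- **C2)** On windows with a large cross-section, we show that causality and rate independence remove one dimension from the worst-case error exponent (Theorem 3).
- **C3)** We give an explicit modulo-hysteresis operator with cells of width of order $\sqrt{\lambda/A}$, and a finite-difference decoder for long windows (Theorem 4).
- **C4)** We construct operators that attain both lower bounds, up to constants in the exponent and a polynomial prefactor, once a cell contains logarithmically many samples (Theorem 5).
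- **C5)** We derive the oversampling law in the abstract, under the assumptions listed there, and its extension to nearly order-preserving operators (Corollary 1).

The lower bounds concern *exact* unfolding, which is the problem formulated in [2]. They do not restrict approximate estimation of the input.

The square root comes from Korovkin's idea of testing a positive linear operator on quadratics [9]. That idea was extended to monotone sublinear operators by Gal and Niculescu [10]. Folding operators are discontinuous and not sublinear, and the quantity we must bound is the size of their jumps. We therefore combine the quadratic test with a maximal-function argument, as in Lipschitz truncation [11], and a second-moment estimate.

**Notation.** For $x\in\mathbb R^D$ we write $x=(x_1,\bar x)$, and $|x|$ is the maximum norm. For sets, $|\cdot|$ denotes cardinality or volume. Unit coordinate vectors are $\mathbf e_j$.

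The positive constants $c,C$ depend only on $D$, and on the integer $m$ where it occurs. They may change from line to line. In a hypothesis, $c$ is sufficiently small and $C$ is sufficiently large. We write $u\asymp v$ if $cv\le u\le Cv$.

## 2. Modulo acquisition and exact unfolding

### 2.1 Lattice sampling preliminaries

A linear change of variables reduces the setting of [2] to a rectangular lattice with $\Omega_d=1$. Thus $T_d$ below stands for $\Omega_dT_d$.

The input class $\mathcal F_A$ consists of the real $f\in L^2(\mathbb R^D)$ with spectrum in $(-1,1)^D$ and $\|f\|_\infty\le A$. By Bernstein's inequality, every partial derivative of $f$, of any order, is bounded by $\|f\|_\infty$.

Let $0<T_d\le1$ and $L_d=K_dT_d\ge1$, with $K_d$ an integer. The sample set, window and oversampling are

$$
X=\{(k_1T_1,\dots,k_DT_D):1\le k_d\le K_d\},\qquad W=\prod_d[0,L_d],\qquad \rho=\prod_dT_d^{-1}.
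$$

Hence $|X|=\rho|W|$. We write $\bar X$ for the projection of $X$ onto the last $D-1$ coordinates.

### 2.2 Problem formulation

**Definition 1 (Folding operator).** A folding operator with step $h\in(0,2\lambda]$ assigns to each $f\in\mathcal F_A$ a residual $\varepsilon_f:X\to h\mathbb Z$ such that $z_f=f-\varepsilon_f$ satisfies $|z_f|\le\lambda$ on $X$.

The residual may depend on the entire input and on all parameters of the problem. The data are $y=z_f+\eta$, where the $\eta(x)$ are independent $\mathcal N(0,\sigma^2)$ variables.

A decoder is a measurable map $y\mapsto\widetilde\varepsilon$. It succeeds if $\widetilde\varepsilon-\varepsilon_f$ is constant on $X$. We denote its failure probability by $p(f)$, and set

$$
p_{\rm err}=\sup_{f\in\mathcal F_A}p(f),\qquad \mathsf{snr}=\lambda^2/\sigma^2.
$$

## 3. Order-preserving modulo sampling

### 3.1 Two classes of operators

**Definition 2 (Order preservation).** Let $\kappa\ge0$. A folding operator is *$\kappa$-monotone* if $\varepsilon_f\le\varepsilon_{f+g}$ whenever $f,f+g\in\mathcal F_A$ and

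$$
g\ge0\ \text{ on }\mathbb R^D,\qquad g\ge\kappa\|g\|_\infty\ \text{ on }W.
$$

For $\kappa=0$ we call it *order preserving*.

A larger $\kappa$ is a weaker requirement. The next definition combines causality and rate independence, the usual axioms for hysteresis [12].

**Definition 3 (Rate independence).** Let $D\ge2$, and let the residual be defined on $[0,L_1]\times\bar X$. The operator is *rate independent* if $\varepsilon_g(u,\cdot)=\varepsilon_f(u',\cdot)$ whenever $0<u,u'\le L_1$ and

$$
g(x_1,\cdot)=f(\chi(x_1),\cdot),\qquad 0\le x_1\le u,
$$

for an increasing bijection $\chi:[0,u]\to[0,u']$.

Our results are expressed through the quantities

$$
\ell=\sqrt{\kappa+\lambda/A},\qquad N=\prod_{d=1}^D\Big(1+\frac\ell{T_d}\Big),\qquad \bar N=\prod_{d=2}^D\Big(1+\frac\ell{T_d}\Big).
$$

Up to constants, $N$ counts the samples in a cube of side $\ell$, and $\bar N$ counts those in one layer of the cube. **Throughout, we assume $\ell\le c$.**

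### 3.2 Properties of previous operators

The ideal modulo has residual $2\lambda\lfloor(f+\lambda)/(2\lambda)\rfloor$. It is therefore order preserving and rate independent.

To describe the operator of [2], fix a band. Let $f_+(x_1)$ and $f_-(x_1)$ be the supremum and infimum of $f$ over its cross-section. The residual on the band is a right-continuous step function $e_f(x_1)$ governed by the rule

$$
\begin{aligned}
&e_f(0)=h\big(\lfloor(f_-(0)+\lambda)/h\rfloor-1\big),\\
&e_f\text{ rises by }h\text{ when }f_+-e_f\text{ reaches }\lambda,\\
&e_f\text{ falls by }h\text{ when }f_--e_f\text{ reaches }-\lambda.
\end{aligned}\tag{1}
$$

If $\sup(f_+-f_-)<\min\{h/2,2\lambda-3h\}$, there are finitely many jumps and the output stays in $[-\lambda,\lambda]$ [2, Propositions 2–4].

**Proposition 1 (Modulo-hysteresis preserves order).** *On inputs satisfying this condition, rule (1) is order preserving and rate independent.*

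All proofs are collected in Section 6.

## 4. Limits on detecting folding discontinuities

We show that a typical input lies close to many others whose residuals differ from its own only slightly.

### 4.1 A family of random inputs

Fix two functions $\psi$ and $\Phi$, each a tensor power of a real, even Schwartz function with nonnegative Fourier transform. We require that $\psi(0)=1$ and that $\psi$ have spectrum in $[-\frac14,\frac14]^D$. The Fourier transform of $\Phi$ equals $1$ on that cube and vanishes outside $[-\frac12,\frac12]^D$. Their cosine representations give

$$
|\psi|\le1,\qquad 1-\psi(\xi)\ge c\min\{1,|\xi|^2\},\qquad \psi,\Phi\ge c\ \text{ on }[-1,1]^D.\tag{2}
$$

By Poisson summation, every Schwartz function $g$ with spectrum in $[-\frac14,\frac14]^D$ has the uniformly convergent expansion $g=\sum_{j\in\mathbb Z^D}g(j)\Phi(\cdot-j)$.

Let $0<|x-x'|\le1$, with the maximum attained in coordinate $d$. Apply the expansion to $g(\xi)=(\xi_d-x_d)\psi(\xi-x)$. Since $\sum_j|g(j)|\le C$ and $|g(x')-g(x)|\ge c|x-x'|$, we obtain

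$$
|\Phi(x-j)-\Phi(x'-j)|\ge c|x-x'|\quad\text{for some }j\in\mathbb Z^D.\tag{3}
$$

Let $J_0=\{j\in\mathbb Z^D:j+[0,1]^D\subset W\}$. For $j\in J_0$, define the *block* $X_j=X\cap(j+(0,1]^D)$. The blocks are disjoint, $|X_j|\asymp\rho$, and $|J_0|\asymp|W|$.

For a finite set $J\supset J_0$, write

$$
P_\theta=\sum_{j\in J}\theta_j\Phi(\cdot-j),\qquad v_x=(\psi(j-x))_{j\in J}.
$$

Choose $J$ large enough to contain an index as in (3) for each pair of distinct samples in a common block, and to ensure

$$
\|P_{v_x}-\psi(\cdot-x)\|_\infty\le\ell^2\qquad(x\in X).\tag{4}
$$

There is a constant $S\ge1$, depending only on $D$, with $\|v_x\|_1\le S$ and $\|P_\theta\|_\infty\le S\|\theta\|_\infty$.

Let $\phi=\psi(\cdot/L)^2$, where $L\ge2$ is so large that $\phi\ge\frac12$ on $W$. Put

$$
b=A/12,\qquad a=b/(2S),\qquad \Theta=[-a,a]^J,\qquad f_{\theta,t}=\phi\,(P_\theta+t).
$$

For $\theta\in2\Theta$ and $|t|\le11b$, we have $\|P_\theta\|_\infty\le b$ and $f_{\theta,t}\in\mathcal F_A$.

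Let $(\theta,t)$ be uniform on $\Theta\times[2b,6b]$, and let $\pi$ be the law of $f_{\theta,t}$. This law depends neither on the operator nor on $\sigma$.

### 4.2 Switching thresholds

Fix a $\kappa$-monotone operator, and write $\varepsilon_{\theta,t}$ for the residual of $f_{\theta,t}$. It is nondecreasing in $t$.

A *comparator at $x\in X$* is a pair $\alpha=(x,i)$, where $i\ge1$ is an integer and $r_\alpha:=ih/\phi(x)\le8b$. The levels $r_\alpha$ at one sample are spaced between $h$ and $2h$ apart. The *threshold* of $\alpha$ is

$$
\tau_\alpha(\theta)=\inf\{t\in[-11b,11b]:\varepsilon_{\theta,t}(x)\ge ih\},\qquad\theta\in2\Theta.
$$

Because $|z_f|\le\lambda$ and $\phi(x)\ge\frac12$, we can write

$$
\tau_\alpha(\theta)=r_\alpha-P_\theta(x)+F_\alpha(\theta),\qquad |F_\alpha|\le2\lambda.\tag{5}
$$

For $t\in[2b,6b]$ we have $0\le\varepsilon_{\theta,t}(x)\le8b\phi(x)$. Thus $\varepsilon_{\theta,t}(x)/h$ counts the comparators at $x$ that are *on*, meaning that $\varepsilon_{\theta,t}(x)\ge ih$. A comparator is on if $t>\tau_\alpha(\theta)$ and off if $t<\tau_\alpha(\theta)$.

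For the ideal modulo, $F_\alpha$ is constant. The next result shows that every $\kappa$-monotone operator comes close to this behavior on half of the inputs.

**Proposition 2 (Comparators are nearly pointwise).** *For a suitable constant $C_1$, the closed set*

$$
\mathcal G_\alpha=\{\theta\in2\Theta:\ |F_\alpha(\theta')-F_\alpha(\theta)|\le C_1\ell\,\|\theta'-\theta\|_\infty\ \text{ for all }\theta'\in2\Theta\}
$$

*satisfies $\mathbb P(\theta\in\mathcal G_\alpha)\ge\frac12$ for every comparator $\alpha$.*

On these sets, comparators much farther apart than $\ell$ cannot stay synchronized. This produces many small jumps.

**Proposition 3 (Ambiguous blocks).** *There are a number $\delta'\asymp\lambda N/\rho$ and events $\mathcal A_j$, $j\in J_0$, with $\sum_j\mathbb P(\mathcal A_j)\ge c|J_0|$. On $\mathcal A_j$ we have $\theta+\delta'\mathbf e_j\in\Theta$ and*

$$
\sum_{x\in X_j}|\varepsilon_{\theta+\delta'\mathbf e_j,t}(x)-\varepsilon_{\theta,t}(x)|\ge c\lambda N,\tag{6}
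$$

$$
\|\varepsilon_{\theta+s\mathbf e_j,t}-\varepsilon_{\theta+s'\mathbf e_j,t}\|_{\ell^1(X)}\le C\lambda N\qquad(0\le s,s'\le\delta').\tag{7}
$$

### 4.3 Lower bounds on the error probability

**Theorem 2 (Converse for monotone folding).** *Let $|W|\ge C$. Every $\kappa$-monotone folding operator and every decoder satisfy*

$$
\int p(f)\,d\pi(f)\ge c\min\{1,\ |W|e^{-C\,\mathsf{snr}\,N}\}\tag{8}
$$

*and*

$$
p_{\rm err}\ge1-C|W|^{-1/2}e^{C\,\mathsf{snr}\,N}.\tag{9}
$$

The constants do not depend on the step $h$. Since $\pi$ is fixed, (8) also holds for a randomly chosen $\kappa$-monotone operator, such as a dithered modulo, even if the decoder knows the choice.

**Theorem 3 (Converse for hysteresis).** *Let $D\ge2$, $\kappa=0$ and $L_2\cdots L_D\ge C$. Every order-preserving, rate-independent folding operator and every decoder satisfy*

$$
p_{\rm err}\ge c\,e^{-C\,\mathsf{snr}\,\bar N}.
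$$

This bound does not involve $T_1$. Sampling faster along the first axis cannot overcome it.

## 5. Input reconstruction

### 5.1 Recovery with interpolated modulo-hysteresis

Let $D\ge2$. For $d\ge2$, choose integers $n_d\ge2$ dividing $K_d$, and put $B_d=n_dT_d$. Also put $B_1=T_1$. The *nodes* are the points $v\in\prod_{d\ge2}(B_d\mathbb Z\cap[0,L_d])$. Let $\Lambda_v$ be their multilinear hat functions.

**Definition 4 (Interpolated modulo-hysteresis).** Apply rule (1) to each one-dimensional signal $f(\cdot,v)$, with threshold $\lambda/2$ and step $h_0=\lambda/4$. Call the result $e_v$, and set

$$
\varepsilon_f(x_1,\bar x)=\sum_ve_v(x_1)\Lambda_v(\bar x).
$$

On the samples, this residual is a multiple of $h_0/(n_2\cdots n_D)$. Each node keeps the folding time separation of [2, 3]. The width of a cell is now limited by the curvature of the input instead of its slope.

**Theorem 4 (Explicit reconstruction).** *Assume that $B_d\le c\sqrt{\lambda/A}$ and $L_d\ge CB_dA/\lambda$ for $1\le d\le D$. Then Definition 4 gives an order-preserving, rate-independent folding operator. A decoder based on local least squares and second differences achieves*

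$$
p_{\rm err}\le2|X|\exp(-c\,\mathsf{snr}\,n_2\cdots n_D).
$$

### 5.2 Recovery on arbitrary windows

The long window in Theorem 4 serves to identify a constant of summation. It is unnecessary if the comparator levels are suitably irregular. The next operators are deterministic, although we prove their existence by random coding.

**Theorem 5 (Optimal reconstruction).** *Let $m\ge1$ be an integer, and let $0\le\kappa\le(\lambda/A)^{2/(m+1)}$.*

*(i) If $N\ge C\log(A/\lambda)$, there are a $\kappa$-monotone folding operator with step $\lambda/2$ and a decoder such that*

$$
p_{\rm err}\le|W|(A/\lambda)^Ce^{-c\,\mathsf{snr}\,N}.
$$

*(ii) If $D\ge2$, $\kappa=0$ and $\bar N\ge C\log(A/\lambda)$, there are an order-preserving, rate-independent folding operator with step $\lambda/2$ and a decoder such that*

$$
p_{\rm err}\le|X|(A/\lambda)^Ce^{-c\,\mathsf{snr}\,\bar N}.
$$

**Corollary 1 (Square-root law).** *Let $m$ and $\kappa$ be as in Theorem 5. Assume that $T_1=\dots=T_D$, $\sigma\ge\lambda$, $|W|\ge C$ and $0<p_0\le\min\{1/2,|W|\lambda/A\}$. Define*

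$$
\rho_*=\frac{\sigma^2}{\lambda^2}\Big(\kappa+\frac\lambda A\Big)^{-D/2}\log\frac{|W|}{p_0}.
$$

*If $\rho\ge C\rho_*$, some $\kappa$-monotone operator admits a decoder with $p_{\rm err}\le p_0$. If $\rho\le c\rho_*$, none does.*

### 5.3 Comparison to recovery from bands

The hypotheses of [2] force $T_d<\lambda/A$ in every direction, for every order of differences. They therefore require $\rho>(A/\lambda)^D$ at any noise level. For $\kappa=0$, Corollary 1 halves this power and shows that the new power is optimal.

Now let $T_d=T\to0$, with all other parameters fixed and the window as in Theorems 2 and 3. The error exponents have the following orders.

| Operator | Order of the error exponent |
|---|---|
| Modulo-hysteresis, as guaranteed in [2] | at most $\mathsf{snr}\,\big((\lambda/A)/T\big)^{D-1}$ |
| Best order-preserving and rate-independent | $\mathsf{snr}\,\big(\sqrt{\lambda/A}/T\big)^{D-1}$ |
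| Best order-preserving | $\mathsf{snr}\,\big(\sqrt{\lambda/A}/T\big)^{D}$ |
| Best $\kappa$-monotone, $\kappa=(\lambda/A)^\gamma$ | $\mathsf{snr}\,\big((\lambda/A)^{\gamma/2}/T\big)^{D}$ |

In the last row, $\gamma\in(0,1]$ is fixed and we take $m+1\ge2/\gamma$. Within its own class, the guarantee of [2] can thus be improved by a factor of order $(A/\lambda)^{(D-1)/2}$ in the exponent. Any further gain in order requires giving up rate independence or order preservation.

## 6. Proofs

### 6.1 Properties of order-preserving operators

**Proof of Proposition 1 (Modulo-hysteresis preserves order).** Rule (1) uses only the initial value and successive hitting times. It is therefore rate independent.

Let $f\le g$, so that $e_f(0)\le e_g(0)$. Suppose there is a first time at which $e_f>e_g$.

If the two residuals agree just before that time, a rise of $e_f$ forces a rise of $e_g$, since $g_+\ge f_+$. Likewise, a fall of $e_g$ forces a fall of $e_f$. Hence no crossing occurs.

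The only other possibility is that $e_g=e_f+h$ just before that time, and $e_f$ rises while $e_g$ falls. In terms of the values before the jump,

$$
f_+=e_f+\lambda,\qquad f_-\le g_-=e_f+h-\lambda.
$$

Thus $f_+-f_-\ge2\lambda-h$, contrary to the assumption. ∎

The following lemma is a form of the familiar link between order preservation and nonexpansiveness [13].

**Lemma 1 (Comparison).** *Let $\alpha$ be a comparator at $x$, let $\theta,\theta'\in2\Theta$, and put $w=P_{\theta'-\theta}$. Then*

$$
F_\alpha(\theta')-F_\alpha(\theta)\le w(x)-\inf w+8\kappa\|w\|_\infty.\tag{10}
$$

*Moreover, $\tau_\alpha$ is Lipschitz and $\sum_{j\in J}|\partial_j\tau_\alpha|\le3S$ almost everywhere.*

*Proof.* Put $s=-\inf w+8\kappa\|w\|_\infty$. Since $w$ vanishes at infinity, $s\ge0$. The function $g=\phi\,(w+s)$ is nonnegative and is at least $4\kappa\|w\|_\infty$ on $W$. As $\kappa\le\frac14$, it also satisfies $\|g\|_\infty\le4\|w\|_\infty$.

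Definition 2 gives $\varepsilon_{\theta',t+s}\ge\varepsilon_{\theta,t}$ whenever $t$ and $t+s$ lie in $[-11b,11b]$. Hence

$$
\tau_\alpha(\theta')\le\tau_\alpha(\theta)+s,
$$

an inequality that is trivial when its right side is at least $11b$. By (5), this is (10).

Since $s\le3S\|\theta'-\theta\|_\infty$, the threshold is $3S$-Lipschitz in the maximum norm. By Rademacher's theorem, its gradient exists almost everywhere and has $\ell^1$ norm at most $3S$. ∎

**Proof of Proposition 2 (Comparators are nearly pointwise).** Let $\alpha$ be a comparator at $x$. Write $F=F_\alpha$, $v=v_x$, $\Psi=P_v$ and $s_0=a/(4S)$. We will use

$$
\kappa\le\ell^2,\qquad\lambda\le C\ell^2s_0.
$$

*Step 1: one direction.* By (4), we have $\sup\Psi-\Psi(x)\le2\ell^2$ and $\|\Psi\|_\infty\le2$. Fix $\theta\in\Theta$. Applying (10) to negative multiples of $\Psi$ shows that

$$
H(s)=F(\theta+sv)+18\ell^2s
$$

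is nondecreasing on $[-s_0,2s_0]$. By (5), its total increase is at most $4\lambda+54\ell^2s_0\le C\ell^2s_0$.

The Hardy–Littlewood inequality states that the maximal function of $g\in L^1(\mathbb R)$ exceeds $y$ on a set of measure at most $3\|g\|_1/y$. Apply it to $H'$, extended by zero. For at least three quarters of the values $s\in[0,s_0]$, the point $\vartheta=\theta+sv$ then satisfies

$$
|F(\vartheta\pm uv)-F(\vartheta)|\le C\ell^2u\qquad(0\le u\le s_0).\tag{11}
$$

*Step 2: all directions.* We show that such a point belongs to $\mathcal G_\alpha$. Let $\theta'\in2\Theta$, $\mu=\|\theta'-\vartheta\|_\infty$ and $w=P_{\theta'-\vartheta}$. Bernstein's inequality gives

$$
|w(\xi)-w(x)|\le C\mu\min\{1,|\xi-x|\}.
$$

Combine this with $2r\le(r^2+\ell^2)/\ell$, (2) and (4). For $u=C_2\mu/\ell$, with $C_2\ge1$ a sufficiently large constant, we get

$$
|w(\xi)-w(x)|\le u\big(\Psi(x)-\Psi(\xi)+3\ell^2\big)\qquad(\xi\in\mathbb R^D).
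$$

Consequently, the functions $w_\pm=\pm w-u\Psi$ satisfy

$$
w_\pm(x)-\inf w_\pm\le3\ell^2u,\qquad\|w_\pm\|_\infty\le Cu.
$$

If $u\le s_0$, applying (10) to $w_+$ and to $w_-$ yields

$$
F(\vartheta-uv)-C\ell^2u\le F(\theta')\le F(\vartheta+uv)+C\ell^2u.
$$

By (11), $|F(\theta')-F(\vartheta)|\le C\ell^2u$. If $u>s_0$, the same estimate follows from $|F|\le2\lambda$. Since $\ell^2u=C_2\ell\mu$, we conclude that $\vartheta\in\mathcal G_\alpha$ for a suitable $C_1$.

*Step 3: averaging.* By Fubini's theorem, $\mathbb P(\theta+sv\in\mathcal G_\alpha)\ge\frac34$ for some $s\in[0,s_0]$. The laws of $\theta$ and $\theta+sv$ have total variation distance at most $s\|v\|_1/(2a)\le\frac18$. The claim follows. ∎

**Lemma 2 (Distant comparators rarely coincide).** *Let $0<\delta\le2^D\lambda$. Let $x,x'$ lie in one block, with $|x-x'|\ge C_3\ell$ for a sufficiently large constant $C_3$. Then every comparator $\alpha$ at $x$ satisfies*

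$$
\sum_{\beta\text{ at }x'}\mathbb P\big(\theta\in\mathcal G_\alpha\cap\mathcal G_\beta,\ |\tau_\alpha(\theta)-\tau_\beta(\theta)|<\delta\big)\le C\delta/h.
$$

*Proof.* Choose $j\in J$ as in (3), and put $\nu=|\Phi(x-j)-\Phi(x'-j)|$. For large $C_3$ we have $\nu\ge4C_1\ell$. Condition on all coordinates except $\theta_j$.

Take two values $s,s'$ of $\theta_j$ for which $\theta\in\mathcal G_\alpha\cap\mathcal G_\beta$. By (5), the corresponding values of $\tau_\alpha-\tau_\beta$ differ by at least

$$
(\nu-2C_1\ell)|s-s'|\ge\nu|s-s'|/2.
$$

Each event in the sum therefore confines $\theta_j$ to a set of diameter at most $4\delta/\nu$. Its conditional probability is at most $2\delta/(a\nu)$.

Again by (5), the event is empty unless $r_\beta$ lies in a fixed interval of length $2a\nu+8\lambda+2\delta$. Since $a\nu\ge cA\ell\ge c\lambda$ and $h\le2\lambda$, at most $Ca\nu/h$ comparators $\beta$ qualify. Multiplying the two bounds proves the lemma. ∎

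**Proof of Proposition 3 (Ambiguous blocks).** Put $\delta=\lambda N/\rho\le2^D\lambda$ and $M=\rho\delta/h=\lambda N/h$.

*Step 1: some comparators are about to switch.* Let $Z_j$ count the comparators $\alpha$ at samples of $X_j$ for which

$$
\theta\in\mathcal G_\alpha,\qquad t<\tau_\alpha(\theta)<t+\delta.
$$

Each sample has at most $8b/h$ comparators, and each is counted with probability at most $\delta/(4b)$. At least $b/(4h)$ of them have $r_\alpha\in[3.5b,4.5b]$. For those, (5) gives $(\tau_\alpha-\delta,\tau_\alpha)\subset[2b,6b]$. By Proposition 2, each of them is counted with probability at least $\delta/(8b)$. Hence $\mathbb EZ_j\asymp M$.

Next, expand $Z_j^2$ as a sum over pairs of comparators. By (5), at most $C\lambda/h$ comparators at one sample are counted simultaneously. At most $CN$ samples lie within $C_3\ell$ of a given one. Pairs within this distance thus contribute at most $CM\,\mathbb EZ_j\le CM^2$ to $\mathbb EZ_j^2$.

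For the remaining pairs, integrate first over $t$ and then apply Lemma 2. Their contribution is at most

$$
\frac{8b|X_j|}{h}\cdot|X_j|\cdot\frac{C\delta}{h}\cdot\frac\delta{4b}\le CM^2.
$$

The Paley–Zygmund inequality now gives a constant $c_1>0$ such that

$$
\mathbb P\big(Z_j\ge\tfrac12\mathbb EZ_j\big)\ge\frac{(\mathbb EZ_j)^2}{4\,\mathbb EZ_j^2}\ge c_1.\tag{12}
$$

Let $c_2=\min_{[-1,1]^D}\Phi$ and $\delta'=2\delta/c_2$. Since $\ell$ is small, $\delta'\le a$ and $C_1\ell\le c_2/2$. Every comparator counted by $Z_j$ therefore satisfies

$$
\tau_\alpha(\theta+\delta'\mathbf e_j)\le\tau_\alpha(\theta)-(c_2-C_1\ell)\delta'\le\tau_\alpha(\theta)-\delta<t.
$$

It switches from off to on. The sum in (6) is thus at least $hZ_j$.

*Step 2: few comparators switch in total.* If $\theta_j\le a-\delta'$, let $Y_j$ count the comparators, anywhere in $X$, for which

$$
t\in\{\tau_\alpha(\theta+s\mathbf e_j):0\le s\le\delta'\}.
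$$

Otherwise put $Y_j=0$. In the first case, all other comparators keep their state along the segment, so the left side of (7) is at most $hY_j$.

The displayed set is an interval of length at most $\int_0^{\delta'}|\partial_j\tau_\alpha(\theta+s\mathbf e_j)|\,ds$, and the segment stays inside $\Theta$. By Lemma 1,

$$
\sum_{j\in J_0}\mathbb EY_j\le\frac{\delta'}{4b}\sum_\alpha\mathbb E\sum_{j\in J_0}|\partial_j\tau_\alpha|
\le\frac{\delta'}{4b}\cdot\frac{8b|X|}h\cdot3S\le CM|J_0|.
$$

*Step 3: conclusion.* Define

$$
\mathcal A_j=\{Z_j\ge\tfrac12\mathbb EZ_j,\ \ Y_j\le C_4M,\ \ \theta_j\le a-\delta'\}.
$$

For large $C_4$, Markov's inequality bounds the average of $\mathbb P(Y_j>C_4M)$ over $j$ by $c_1/3$. Also, $\mathbb P(\theta_j>a-\delta')\le C\lambda/A\le c_1/3$. With (12), this gives $\sum_j\mathbb P(\mathcal A_j)\ge c_1|J_0|/3$. ∎

### 6.2 Lower bounds for recovery

We use two standard Gaussian testing bounds; see [14] for the method. Suppose that $\|z_g-z_f\|_2^2\le\sigma^2E$. If $\varepsilon_g-\varepsilon_f$ is not constant, the two success events are disjoint. The Neyman–Pearson lemma then gives

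$$
p(f)+p(g)\ge2\,\mathbb P\big(\mathcal N(0,1)>\sqrt E/2\big)\ge ce^{-E}.\tag{13}
$$

Moreover, the likelihood ratio has second moment at most $e^E$. By the Cauchy–Schwarz inequality, every event $\mathcal D$ satisfies

$$
\mathbb P_g(\mathcal D)\le\big(e^E\,\mathbb P_f(\mathcal D)\big)^{1/2}.\tag{14}
$$

**Proof of Theorem 2 (Converse for monotone folding).** Fix $(\theta,t)$ and put $\mathcal J=\{j:(\theta,t)\in\mathcal A_j\}$. For $j\in\mathcal J$, write

$$
f=f_{\theta,t},\qquad f_j=f_{\theta+\delta'\mathbf e_j,t},\qquad d_j=\varepsilon_{f_j}-\varepsilon_f.
$$

We have $\sum_{x\in X}|\Phi(x-j)|\le C\rho$ and $|z_{f_j}-z_f|\le2\lambda$. Hence (7) gives

$$
\|z_{f_j}-z_f\|_2^2\le2\lambda\big(\|d_j\|_1+C\delta'\rho\big)\le C\lambda^2N.
$$

We may therefore take $E=C\,\mathsf{snr}\,N$ in (13) and (14).

We next account for the additive constant allowed to the decoder. A constant sequence on $X$ has at most a fraction $C/|W|$ of its $\ell^1$ norm on any block. For large $|W|$, (6) and (7) thus show that no $d_j$ is constant.

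Similarly, if $d_j-d_{j'}$ is constant, then $d_j$ has norm at least $c\lambda N$ on $X_{j'}$. By (7), this can hold for at most $C$ indices $j'$. Each output of the decoder is therefore correct for at most $C$ of the inputs $f_j$. Applying (14) to their success events and using concavity of the square root, we obtain

$$
\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\big(1-p(f_j)\big)\le\Big(\frac{Ce^E}{|\mathcal J|}\Big)^{1/2}\qquad(\mathcal J\ne\emptyset).\tag{15}
$$

By Proposition 3 and the bound $|\mathcal J|\le|J_0|$, we have $|\mathcal J|\ge c|W|$ with probability at least $c$. Choosing one such $(\theta,t)$ proves (9).

Translation by $\delta'\mathbf e_j$ preserves volume and maps $\mathcal A_j$ into $\Theta\times[2b,6b]$. Consequently,

$$
2\int p\,d\pi\ge\frac1{|J_0|}\,\mathbb E\sum_{j\in\mathcal J}\big(p(f)+p(f_j)\big).
$$

If $|W|\ge C_5e^E$, with $C_5$ large, then (15) bounds the right side below by $c$. Otherwise, (13) bounds it below by $ce^{-E}\ge(c/C_5)|W|e^{-2E}$. This proves (8). ∎

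**Proof of Theorem 3 (Converse for hysteresis).** We construct two inputs whose residuals differ in the last layer only.

*Step 1: reduction to a slice.* For $\omega\in[\frac18,\frac15]$, define

$$
R_\omega(u)=\Big(\frac{L_1\sin^2(\omega u/L_1)}{u\sin^2\omega}\Big)^2.
$$

This function lies in $L^2$, has spectrum in $[-\frac45,\frac45]$, and satisfies $0\le R_\omega\le70$. It increases strictly from $0$ to $1$ on $[0,L_1]$. For fixed $0<u<L_1$, it is also strictly increasing in $\omega$, because $s\cot s$ decreases on $(0,\pi)$.

For a $(D-1)$-dimensional input $q$ of amplitude at most $A/70$, set

$$
\bar\varepsilon_q=\varepsilon_{R_{1/8}\otimes q}(L_1,\cdot).
$$

This is an order-preserving folding operator on $\bar X$. Definition 3, with $\chi=R_{1/8}^{-1}(R_\omega(\cdot)/R_\omega(u))$, gives

$$
\varepsilon_{R_\omega\otimes q}(u,\cdot)=\bar\varepsilon_{R_\omega(u)q}\qquad(0<u\le L_1).\tag{16}
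$$

*Step 2: a small jump in the slice.* Apply Proposition 3 to $\bar\varepsilon$. We obtain a segment of inputs $\phi\,(P_{\theta+s\mathbf e_j}+t)$ whose residuals are pairwise within $C\lambda\bar N$ in $\ell^1$. Since $L_2\cdots L_D\ge C$, the endpoint residuals do not differ by a constant, as in the preceding proof.

The residual modulo constants is therefore not locally constant along the segment. Hence the segment contains inputs $q_n\to q$ for which $\bar\varepsilon_{q_n}-\bar\varepsilon_q$ is nonconstant and has $\ell^1$ norm at most $C\lambda\bar N$. As $q\ge cA\phi$ everywhere, there are numbers $\zeta_n\to0$ with

$$
(1-\zeta_n)q\le q_n\le(1+\zeta_n)q.\tag{17}
$$

*Step 3: no jump in the earlier layers.* The map $r\mapsto\bar\varepsilon_{rq}$ is nondecreasing on $[0,1]$ and takes finitely many values. It is thus locally constant outside a finite set. Choose $\omega$ so that the numbers $R_\omega(kT_1)$, $1\le k<K_1$, avoid this set. Only finitely many values of $\omega$ are excluded.

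By (16), (17) and order preservation, the residuals of $R_\omega\otimes q_n$ and $R_\omega\otimes q$ agree on all layers $k<K_1$ when $n$ is large. On the last layer they differ by $\bar\varepsilon_{q_n}-\bar\varepsilon_q$.

Their difference on $X$ is therefore nonconstant. The squared distance between the two outputs is at most $2\lambda(C\lambda\bar N+o(1))$. The theorem follows from (13). ∎

### 6.3 Recovery guarantees

**Proof of Theorem 4 (Explicit reconstruction).** The hat functions are nonnegative and sum to one. Proposition 1 thus gives order preservation and rate independence.

Let $\Pi f$ be the multilinear interpolant of $f$ in $\bar x$. Bernstein's inequality gives

$$
|f-\Pi f|\le\frac A8\sum_{d\ge2}B_d^2.\tag{18}
$$

Since $|\Pi f-\varepsilon_f|\le\lambda/2$, the output lies in $[-\lambda,\lambda]$.

For each layer and node $v$, choose an adjacent cell. Fit a multilinear function to its $n=n_2\cdots n_D$ data values by least squares, and let $\widehat z$ be the fitted value at $v$.

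The points $k/n_d$, $1\le k\le n_d$, have variance at least $1/16$. The one-dimensional regression weights are therefore at most $17/n_d$ in absolute value, and their tensor products are at most $C/n$.

On the cell, $z_f$ is the sum of $f-\Pi f$ and a multilinear function that agrees with $z_f$ at $v$. By (18) and the bound on $B_d$, the bias of $\widehat z$ is at most $h_0/32$. Its variance is at most $C\sigma^2/n$. There are at most $|X|$ pairs of a layer and a node. Outside an event of the stated probability, we thus have $|\widehat z-z_f|\le h_0/16$ for all of them.

We finish with the difference method of [1]. Let $\Delta_d$ be the difference in direction $d$ on the grid of layers and nodes. The node residuals $e$ lie in $h_0\mathbb Z$, and

$$
|\Delta_d^2e+\Delta_d^2\widehat z|\le AB_d^2+h_0/4<h_0/2.
$$

Rounding recovers $\Delta_d^2e$. This determines $\Delta_de$ along each grid line, up to a common multiple of $h_0$.

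Each line has at least $CA/\lambda$ steps, and $|e|\le A+\lambda$. The mean of $\Delta_de$ along it is therefore smaller than $h_0/2$ in absolute value, which identifies the multiple. All first differences are now known. Hence $e$, and with it $\varepsilon_f$, is known up to a constant. ∎

**Proof of Theorem 5 (Optimal reconstruction).** If $\kappa\le\lambda/A$, we may take $m=1$. Otherwise $\ell^2\le2\kappa$. In both cases, $\ell^{m+1}\le C\lambda/A$. Set $h=\lambda/2$ and $B=c_0\ell$, where $c_0$ is a small constant.

*Step 1: cells.* Fix a large constant $n_0$. Call direction $d$ *active* if $n_d=\lfloor B/(2T_d)\rfloor\ge n_0$. In an active direction, split the indices into consecutive runs with lengths between $n_d$ and $2n_d$. In the other directions, use single indices.

This partitions $X$ into cells, each containing at least $cN$ samples. The convex hull of a cell is a box with sides at most $B$. We treat each cell separately.

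*Step 2: monotone coefficients.* Interpolate $f$ on the box at equispaced nodes $\xi_\nu$, using degree $m$ in each active variable. Write the interpolant as $\sum_\nu\mu_\nu(f)b_\nu$ in the tensor Bernstein basis. This basis is nonnegative and sums to one. For small $c_0$, the interpolation error is at most $CAB^{m+1}\le h/32$.

The functional $g\mapsto\mu_\nu(g)-g(\xi_\nu)$ has norm at most $C$ and annihilates affine functions. For bandlimited $g$, Taylor's formula and Bernstein's inequality give

$$
|\mu_\nu(g)-g(\xi_\nu)|\le Cc_0^2\ell^2\|g\|_\infty.
$$

When $m=1$, the left side is zero. When $\ell^2\le2\kappa$ and $c_0$ is small, it is at most $\kappa\|g\|_\infty$. In either case, $\mu_\nu(g)\ge0$ for every increment $g$ in Definition 2.

Put $\Delta=h/64$, and define

$$
q_\nu(f)=\lfloor\mu_\nu(f)/\Delta\rfloor,\qquad \Gamma_q=\Delta\sum_\nu q_\nu b_\nu.
$$

Then $\Gamma_{q(f)}$ does not decrease under these increments, and

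$$
|f-\Gamma_{q(f)}|\le h/16\tag{19}
$$

on the box. Since $|\mu_\nu(f)|\le CA$, at most $(A/\lambda)^C$ vectors $q$ can occur.

Let $q\ne q'$, and rescale the box to a unit cube. By equivalence of norms, $\Gamma_q-\Gamma_{q'}$ has supremum norm at least $ch$, and its gradient is at most $C$ times that norm. Its absolute value is therefore at least $ch$ on a subcube of side $c$. For large $n_0$, it follows that

$$
|\Gamma_q(x)-\Gamma_{q'}(x)|\ge c_3h\quad\text{at no fewer than }cN\text{ samples of the cell},\tag{20}
$$

where $0<c_3\le\frac14$.

*Step 3: irregular levels.* Take independent variables $V_x$ and $U_{x,i}$, uniform on $[0,1)$. Define

$$
\mathcal R_x(s)=h\max\{i\in\mathbb Z:\ h(i+V_x+U_{x,i}-\tfrac32)\le s\},\qquad
\varepsilon_f(x)=\mathcal R_x(\Gamma_{q(f)}(x)).
$$

The function $\mathcal R_x$ is nondecreasing and satisfies $|s-\mathcal R_x(s)|\le3h/2$. By (19), every realization defines a $\kappa$-monotone folding operator. Its output is within $h/16$ of the codeword $w_{q(f)}$, where

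$$
w_q(x)=\Gamma_q(x)-\mathcal R_x(\Gamma_q(x)).
$$

Given $V_x$, the real line is divided into slots of length $h$. Each slot contains one independent, uniformly placed jump of $\mathcal R_x$. Take $s-s'=rh$ with $r\ge c_3$, and let $k$ count the jumps in $(s',s]$. We claim that

$$
\mathbb P(|r-k|\ge\tfrac14)\ge c_3/4.\tag{21}
$$

If $r\le\frac34$, the two points share a slot with probability at least $\frac14$. Its jump then lies between them with probability $r$, in which case $k=1$.

If $r>\frac34$, then with probability $\frac12$ the point $s$ lies in the middle half of its slot, and $s'$ lies in an earlier one. Conditional on the other jumps, $k$ then takes two consecutive values, each with probability at least $\frac14$. One of them is at least $\frac12$ away from $r$. This proves (21).

Apply (21) at the samples in (20), where $|w_q(x)-w_{q'}(x)|=h|r-k|$. The samples are independent. By the Chernoff bound, the set

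$$
S_{qq'}=\{x:|w_q(x)-w_{q'}(x)|\ge h/4\}
$$

has at least $cN$ elements, except with probability $e^{-cN}$. Since $N\ge C\log(A/\lambda)$, some realization has this property for all pairs $q\ne q'$. Fix one such realization in every cell.

*Step 4: decoding.* Form the antisymmetric statistics

$$
G_{qq'}=\sum_{x\in S_{qq'}}\operatorname{sign}\big(w_q(x)-w_{q'}(x)\big)\Big(y(x)-\frac{w_q(x)+w_{q'}(x)}2\Big).
$$

Select the vector $q$ for which $G_{qq'}>0$ for all $q'\ne q$, if there is one. It determines the residual on the cell.

For the true $q$, the statistic $G_{qq'}$ is Gaussian, with mean at least $|S_{qq'}|h/16$ and variance $|S_{qq'}|\sigma^2$. It is nonpositive with probability at most $e^{-c\,\mathsf{snr}\,N}$. The number of cells is at most

$$
C|X|/N\le C|W|\ell^{-D}\le|W|(A/\lambda)^C.
$$

A union bound over cells and competitors proves (i).

For (ii), apply the construction in dimension $D-1$, with $m=1$, to every slice $f(x_1,\cdot)$. Use the same levels for all $x_1$. The residual depends only on the current slice, so the operator is rate independent. A union bound over at most $|X|$ cells proves the claim. ∎

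In (ii), the floor defining $q_\nu$ may be replaced by rule (1) with threshold $2\Delta$ and step $\Delta$. Estimate (19) still holds, and every node then has separated folding times.

**Proof of Corollary 1 (Square-root law).** We have $N\ge\ell^D\rho$, $\mathsf{snr}\le1$ and $|W|/p_0\ge A/\lambda$. If $\rho\ge C\rho_*$, Theorem 5(i) therefore applies and gives $p_{\rm err}\le p_0$.

Conversely, suppose that $p_{\rm err}\le p_0$. If $p_0$ is smaller than the leading constant in (8), use (8). Otherwise, use (9) and $p_0\le\frac12$. In both cases,

$$
|W|/p_0\le Ce^{C\,\mathsf{snr}\,N}.
$$

Since $|W|/p_0\ge A/\lambda\ge\ell^{-2}$ is large, we obtain

$$
N\ge c\,\mathsf{snr}^{-1}\log(|W|/p_0)\ge2^D.
$$

The sampling periods are equal, so this forces $T_d\le\ell$. Thus $N\le2^D\ell^D\rho$, which gives $\rho\ge c\rho_*$. ∎

## 7. Conclusion

Exact unfolding in strong noise requires many samples to fold together. Order preservation limits the distance over which they can be synchronized. For large $A/\lambda$, and under the window and sampling assumptions stated above, we

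- identified this distance as $\sqrt{\lambda/A}$, compared with the width $\lambda/A$ used in [2],
- determined the optimal oversampling of order-preserving operators up to constants, including its logarithmic factor,
- showed that rate independence costs one dimension in the error exponent,
- quantified the gain from relaxing order preservation.

Several questions remain open.

1. For rate-independent operators, our bounds match once $\bar N\ge C\log(A/\lambda)$ and $\mathsf{snr}\,\bar N\ge C\log(|X|A/\lambda)$. At a fixed error probability, a logarithmic gap remains.
2. The sharp constants, and their growth with $D$, are unknown.
3. The folding transients of [3, 7] are outside our model. Their effect would have to be understood before implementing Definition 4 in hardware.
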